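# Worst-case optimal coefficient averaging for complex-shifted Laplacian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Li and Hon solve the complex-shifted Laplacian system $(K+\lambda I)\mathbf z=\mathbf f$ by combining products by the variable-coefficient matrix $K$ with functions of the constant-coefficient Laplacian $L$, where $\check aL\preceq K\preceq\hat aL$. We ask how accurate a solver with these ingredients can be after $k$ products by $K$. For every $\lambda\notin(-\infty,0]$ and every $k$, we find the exact minimax relative error in the $L$-norm. The minimum is over deterministic algorithms, and the maximum is over all real symmetric positive definite pairs satisfying the two inequalities. The indefinite case $\operatorname{Re}\lambda<0$ is included, and there the answer is a weighted shortest-path problem in the plane. It is attained by a short recurrence that replaces the coefficient by a different complex average of $\check a$ and $\hat a$ at each step. For five-point matrices with a smooth coefficient, no sine transform method improves our bound by more than a factor 2 uniformly over grids, right-hand sides and shifts of a given argument. For fixed $\arg\lambda$ and tolerance, the number of steps grows like $\sqrt{\hat a/\check a}$. Absolute-value preconditioned MINRES needs at least order $\hat a/\check a$ steps on the worst pairs.

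## 1 Introduction

This paper concerns the linear system
$$
(K+\lambda I)\mathbf z=\mathbf f,\qquad \lambda=\alpha+\beta\mathbf i\notin(-\infty,0].\tag{1}
$$
In the model case, $K\in\mathbb R^{M\times M}$ discretizes $-\nabla\cdot(a\nabla)$ on a uniform rectangular grid, where $\check a\le a\le\hat a$ and $0<\check a<\hat a$. The matrix $L$ belonging to $a\equiv1$ is diagonalized by the fast sine transform, and
$$
\check aL\preceq K\preceq\hat aL.\tag{2}
$$
We call any pair of real symmetric positive definite matrices satisfying (2) *admissible*. We write $\kappa=\hat a/\check a$, $\delta=\hat a-\check a$ and $\|\mathbf x\|_L^2=\mathbf x^*L\mathbf x$.

Systems of the form (1) occur in Helmholtz preconditioning and in parallel-in-time and Laplace transform methods for evolution equations; see [1, 2]. Often $\alpha<0$, so that $K+\alpha I$ may be indefinite. Lin, Li and Hon [1] apply MINRES to the real form of (1), with matrix and preconditioner
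$$
\mathcal A=\begin{bmatrix}\beta I&K+\alpha I\\K+\alpha I&-\beta I\end{bmatrix},\qquad
\mathcal P=I_2\otimes\sqrt{(\gamma L+\alpha I)^2+\beta^2I},\qquad\gamma=\sqrt{\check a\hat a}.
$$
The unknown is $(\operatorname{Re}\mathbf z,\operatorname{Im}\mathbf z)$ and the right-hand side is $(\operatorname{Im}\mathbf f,\operatorname{Re}\mathbf f)$. For $\alpha\ge0$, their convergence factor is $(2\kappa-1)/(2\kappa+1)$ per two steps. For $\alpha<0$ they require $\check ac_0+|\beta|+\alpha>0$, where $L\succeq c_0I$.

Their solver sees $K$ only through products, but it freely uses functions of $L$, even irrational ones. This suggests a question. *If every operation with $L$ is free, how small can the error be made with $k$ products by $K$?*

For $\lambda=0$ the answer is the Chebyshev iteration [3, 4]. If $L$ is a multiple of the identity, one is led to the Chebyshev problem with a complex normalization point, studied in [5, 6]. In general $K$ and $L$ do not commute, and this scalar theory does not provide an algorithm. McLean and Thomée [2] met the same obstacle. With a general spectrally equivalent preconditioner they analyze Richardson iteration, but obtain neither a Chebyshev-type bound nor a short recurrence for conjugate gradients.

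A square-root dependence on $\kappa$ is known in related settings. The HSS [7] and Eyre–Milton [8] iterations achieve it by inverting a shifted form of the variable part, an operation outside our model. Chen and Wei [9] treat the symmetric part explicitly and a skew-symmetric part implicitly, with factor $(1+\kappa^{-1/2})^{-1}$ for the squared error. Prox-ITEM [10] is exactly optimal among span-based methods for strongly convex composite minimization, with asymptotic factor $1-\kappa^{-1/2}$. In [9, 10] the implicit term is monotone, which $\lambda I$ is not when $\alpha<0$. Complex constant reference media are used in the convergent Born series and its extensions [11], for a stationary iteration.

To state our answer, put
$$
s=\begin{cases}1,&\alpha\ge0,\\ |\beta|/|\lambda|,&\alpha<0,\end{cases}
$$
and define
$$
\sinh\ell=\frac{2s\sqrt\kappa}{\kappa-1},\qquad
u_k=\cosh k\ell+\sqrt\kappa\,\sinh k\ell,\qquad
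v_k=\cosh k\ell+\frac{\sinh k\ell}{\sqrt\kappa}.\tag{3}
$$
The minimax error turns out to be
$$
\boxed{\ \varepsilon_k=\frac{\hat a-\check a}{\displaystyle\min_{t\ge0}\big(u_k|\check a+t\lambda|+v_k|\hat a+t\lambda|\big)}\ }\tag{4}
$$
It depends only on $k$, $\kappa$ and $\arg\lambda$. With $\rho=e^{-\ell}$, it satisfies
$$
\rho^{k+1}<\varepsilon_k\le\frac1{\cosh((k+1)\ell)}<2\rho^{k+1}.\tag{5}
$$
For $\alpha\ge0$ the middle inequality is an equality and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, so the shift costs nothing. Our main interest is the case $\alpha<0$.

Our contribution has two parts. First, we give a short recurrence whose relative error in the $L$-norm is at most $\varepsilon_k$ for every admissible pair (Theorem 1). Second, we show that no deterministic algorithm has a smaller worst-case error over admissible pairs (Theorem 2). For sine transform methods, the lower bound holds up to a factor 2 on five-point matrices, where $|\lambda|$ is taken large if $\alpha<0$ (Theorem 3).

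Section 2 contains the iteration, the proofs and a comparison with MINRES. Section 3 evaluates the bounds in two examples, and Section 4 concludes.

## 2 Theoretical results

A *product by $K$* means multiplication of one complex vector by $K$. Arithmetic is exact.

Let $\nu=1$ if $\alpha\ge0$, and let $\nu=-\mathbf i\operatorname{sgn}(\beta)\lambda/|\lambda|$ if $\alpha<0$. Then $|\nu|=1$, $\operatorname{Re}\nu=s>0$, and $\lambda$ belongs to the half-plane
$$
\mathbb H=\{\zeta\in\mathbb C:\operatorname{Re}(\bar\nu\zeta)\ge0\}.
$$
Put $d_+=2s\hat a/\delta$, $d_-=2s\check a/\delta$ and $F_k(\zeta)=u_k|\check a+\zeta|+v_k|\hat a+\zeta|$. By (3),
$$
d_\pm=\kappa^{\pm1/2}\sinh\ell,\qquad
|\bar\nu\hat a+\nu\check a|=\sqrt{\delta^2+4s^2\check a\hat a}=\delta\cosh\ell.\tag{6}
$$

**Lemma 1.**

(i) *The numbers $g_j=d_-u_j^2+2u_jv_j\cosh\ell+d_+v_j^2$ satisfy*
$$
g_j=u_{j+1}v_j+u_jv_{j+1},\qquad u_{j+1}^2=u_j^2+d_+g_j,\qquad v_{j+1}^2=v_j^2+d_-g_j.
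$$

(ii) *The minimum of $F_k$ over $\mathbb H$ is attained at a point $\zeta_k=t\lambda$ with $t\ge0$, and $t>0$ if $\alpha<0$. Thus $F_k(\zeta_k)=\delta/\varepsilon_k$. Put*
$$
n_1=\frac{\check a+\zeta_k}{|\check a+\zeta_k|},\qquad n_2=\frac{\hat a+\zeta_k}{|\hat a+\zeta_k|}.
$$
*Then $u_kn_1+v_kn_2\ne0$, and*
$$
|u_k\bar n_1(\check a+\zeta)+v_k\bar n_2(\hat a+\zeta)|\ge\delta/\varepsilon_k\qquad(\zeta\in\mathbb H).\tag{7}
$$

(iii) *We have $\varepsilon_k\le1/\cosh((k+1)\ell)$, with equality if $k=0$ or $\alpha\ge0$.*

*Proof.* (i) The addition formulas give
$$
u_{j+1}=u_j\cosh\ell+d_+v_j,\qquad v_{j+1}=d_-u_j+v_j\cosh\ell.
$$
Substitute these and use $d_+d_-=\sinh^2\ell$.

(ii) On $\mathbb H$, both $\bar\nu(\check a+\zeta)$ and $\bar\nu(\hat a+\zeta)$ have positive real part. So $F_k$ is differentiable there, and its gradient $G$, viewed as a complex number, satisfies $\operatorname{Re}(\bar\nu G)>0$. Since $F_k\to\infty$ at infinity, a minimizer exists and lies on the boundary.

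If $\alpha\ge0$, the boundary is the imaginary axis and $\zeta_k=0$. If $\alpha<0$, the boundary is $\lambda\mathbb R$. The minimizing $t$ then lies between the minimizers $\check a|\alpha|/|\lambda|^2$ and $\hat a|\alpha|/|\lambda|^2$ of the two summands.

At $\zeta_k$ we have $G=u_kn_1+v_kn_2$, and optimality gives $\operatorname{Re}[\bar G(\zeta-\zeta_k)]\ge0$ on $\mathbb H$. The expression inside the modulus in (7) has real part $F_k(\zeta_k)+\operatorname{Re}[\bar G(\zeta-\zeta_k)]$. This proves (7).

(iii) At a boundary point $\zeta=\mathbf it\nu$, with $t$ real, (6) gives
$$
|\hat a+\zeta|+|\check a+\zeta|=|\bar\nu\hat a+\mathbf it|+|\nu\check a-\mathbf it|\ge\delta\cosh\ell.
$$
For some $t$, the numbers $\bar\nu\hat a+\mathbf it$ and $\nu\check a-\mathbf it$ have the same argument. Hence $\varepsilon_0=1/\cosh\ell$. For general $k$, set
$$
r_1=|\check a+\zeta_k|/\delta,\qquad r_2=|\hat a+\zeta_k|/\delta.\tag{8}
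$$
Then $r_1+r_2\ge\cosh\ell$ and $r_2-r_1\le1$. Since $u_k\ge v_k$,
$$
\begin{aligned}
\varepsilon_k^{-1}=u_kr_1+v_kr_2&\ge\tfrac12\big[u_k(\cosh\ell-1)+v_k(\cosh\ell+1)\big]\\
&=\cosh\ell\cosh k\ell+\tfrac12\big[\kappa^{1/2}(\cosh\ell-1)+\kappa^{-1/2}(\cosh\ell+1)\big]\sinh k\ell.
\end{aligned}
$$
By the arithmetic–geometric mean inequality, this is at least $\cosh((k+1)\ell)$. If $\alpha\ge0$, direct substitution gives $F_k(0)=\delta\cosh((k+1)\ell)$. ∎

### 2.1 Convergence analysis of the complex averaging iteration

We combine the two splittings that freeze the coefficient at $\check a$ and at $\hat a$. Each keeps its own approximate solution, and the weights are complex.

**Algorithm 1.** Fix $k\ge0$ and set $\mathbf x_0=\mathbf y_0=0$. Define the unimodular numbers
$$
\omega_j=\frac{\bar\nu\hat a+\nu\check a}{\delta\cosh\ell}\quad(j<k),\qquad\omega_k=\bar n_1n_2.
$$
For $j=0,\dots,k$, put
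$$
p_j=\omega_ju_j+v_j,\qquad\theta_j=\omega_ju_j/p_j,\qquad\gamma_j=\theta_j\check a+(1-\theta_j)\hat a,
$$
and solve
$$
(\gamma_jL+\lambda I)\mathbf w_j=\mathbf f-\theta_j(K-\check aL)\mathbf x_j-(1-\theta_j)(K-\hat aL)\mathbf y_j.\tag{9}
$$
If $j<k$, put $\chi_j=\operatorname{Re}(\bar\nu\gamma_j)$ and $\eta_j=2\chi_j\nu/\delta$, and update
$$
\mathbf x_{j+1}=\frac{\theta_j\mathbf x_j+\eta_j\mathbf w_j}{\theta_j+\eta_j},\qquad
\mathbf y_{j+1}=\frac{(1-\theta_j)\mathbf y_j-\eta_j\mathbf w_j}{1-\theta_j-\eta_j}.\tag{10}
$$
Return $\mathbf w_k$.

Step $j$ applies $K$ only to $\theta_j\mathbf x_j+(1-\theta_j)\mathbf y_j$, which is zero for $j=0$. The algorithm therefore uses $k$ products by $K$. The numbers $p_j$ are nonzero, because $\operatorname{Re}\omega_j>0$ for $j<k$, and by Lemma 1(ii) for $j=k$.

**Lemma 2.** *For $j<k$ we have $\chi_j>0$ and*
$$
|p_j(\theta_j+\eta_j)|=u_{j+1},\qquad|p_j(1-\theta_j-\eta_j)|=v_{j+1}.
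$$

*Proof.* Since $p_j\gamma_j=\omega_ju_j\check a+v_j\hat a$, we obtain from (6)
$$
|p_j|^2\chi_j=s(\check au_j^2+\hat av_j^2)+u_jv_j\operatorname{Re}[\bar\omega_j(\bar\nu\hat a+\nu\check a)]=\tfrac12\delta g_j>0.
$$
Next, $\theta_j=(\hat a-\gamma_j)/\delta$ and $1-\theta_j=(\gamma_j-\check a)/\delta$. Expanding the squares gives
$$
|\theta_j+\eta_j|^2=|\theta_j|^2+\frac{4s\hat a\chi_j}{\delta^2},\qquad
|1-\theta_j-\eta_j|^2=|1-\theta_j|^2+\frac{4s\check a\chi_j}{\delta^2}.
$$
Multiplied by $|p_j|^2$, the right-hand sides become $u_j^2+d_+g_j$ and $v_j^2+d_-g_j$. Now apply Lemma 1(i). ∎

**Theorem 1.** *Let $(K,L)$ be admissible and $\lambda\notin(-\infty,0]$. Then Algorithm 1 is well defined, and*
$$
\|\mathbf w_k-\mathbf z\|_L\le\varepsilon_k\|\mathbf z\|_L.
$$

*Proof.* Write $B=\lambda I$. The only property of $B$ that we use is
$$
\mathbf e^*B\mathbf e\in\mathbb H\qquad\text{for all }\mathbf e\in\mathbb C^M.\tag{11}
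$$
For $j<k$, the matrix $\gamma_jL+B$ is nonsingular by (11) and $\chi_j>0$. For $j=k$, apply (7) with $\zeta=\mathbf e^*B\mathbf e/\|\mathbf e\|_L^2$. This gives
$$
|p_k|\,|\mathbf e^*(\gamma_kL+B)\mathbf e|\ge\delta\varepsilon_k^{-1}\|\mathbf e\|_L^2,\tag{12}
$$
so the last matrix is nonsingular too.

The matrices $K_1=(K-\check aL)/\delta$ and $K_2=(\hat aL-K)/\delta$ are positive semidefinite, and $K_1+K_2=L$. Define
$$
E(\mathbf a,\mathbf b)=\mathbf a^*K_1\mathbf a+\mathbf b^*K_2\mathbf b,\qquad
E_j=E\big(u_j(\mathbf x_j-\mathbf z),\,v_j(\mathbf y_j-\mathbf z)\big).
$$
Then $E_0=\|\mathbf z\|_L^2$. At step $j$, let
$$
\mathbf a=\theta_j(\mathbf x_j-\mathbf z),\qquad\mathbf b=(1-\theta_j)(\mathbf y_j-\mathbf z),\qquad\mathbf e=\mathbf w_j-\mathbf z,
$$
so that $E_j=|p_j|^2E(\mathbf a,\mathbf b)$. Equation (9) remains true when $\mathbf w_j,\mathbf x_j,\mathbf y_j$ are all replaced by $\mathbf z$. Subtracting, we get
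$$
(\gamma_jL+B)\mathbf e=-\delta(K_1\mathbf a-K_2\mathbf b).\tag{13}
$$

Let $j<k$. By (10) and Lemma 2, $E_{j+1}=|p_j|^2E(\mathbf a+\eta_j\mathbf e,\mathbf b-\eta_j\mathbf e)$. Using (13) and (11),
$$
\begin{aligned}
\frac{E_{j+1}-E_j}{|p_j|^2}
&=|\eta_j|^2\|\mathbf e\|_L^2+2\operatorname{Re}\big[\bar\eta_j\mathbf e^*(K_1\mathbf a-K_2\mathbf b)\big]\\
&=\frac{4\chi_j^2}{\delta^2}\|\mathbf e\|_L^2-\frac{4\chi_j}{\delta^2}\operatorname{Re}\big[\bar\nu\,\mathbf e^*(\gamma_jL+B)\mathbf e\big]\\
&=-\frac{4\chi_j}{\delta^2}\operatorname{Re}(\bar\nu\,\mathbf e^*B\mathbf e)\le0.
\end{aligned}
$$
Hence $E_k\le\|\mathbf z\|_L^2$.

For $j=k$, combine (12), (13) and the Cauchy–Schwarz inequality for the form $E$:
$$
\varepsilon_k^{-1}\|\mathbf e\|_L^2\le|p_k|\,|\mathbf e^*(K_1\mathbf a-K_2\mathbf b)|\le E(\mathbf e,-\mathbf e)^{1/2}E_k^{1/2}\le\|\mathbf e\|_L\|\mathbf z\|_L.\qquad∎
$$

**Remark 1.** The proof applies to $K+B$ for any matrix $B$ satisfying (11), such as $\lambda$ times a mass matrix. It can also exploit a bound $L\succeq c_0I$. If $-\check ac_0<\alpha<0$, put $\tau=|\alpha|/c_0$ and write
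$$
K+\lambda I=(K-\tau L)+(\lambda I+\tau L).
$$
The second term satisfies (11) with $\nu=1$. We obtain the bound of the case $\alpha\ge0$, with $\kappa$ replaced by $(\hat ac_0+\alpha)/(\check ac_0+\alpha)$. This also covers the negative real shifts allowed in [1].

### 2.2 Optimality among deterministic algorithms

Hard tridiagonal instances and the adversary argument below are standard tools [4, 12]. Convex duality between worst-case instances and convergence proofs underlies performance estimation [13]. The work here is to show that a tridiagonal instance reaches the value (4).

**Lemma 3.** *Let $\lambda\notin(-\infty,0]$, $n=k+1$ and $D>\varepsilon_k^{-2}$. There is an admissible pair $(K^\circ,L^\circ)$, indexed by $0,\dots,n$, with $K^\circ$ tridiagonal and $L^\circ$ diagonal, such that $\mathbf z^\circ=(K^\circ+\lambda I)^{-1}\mathbf e_0$ satisfies*
$$
L^\circ_{nn}|z^\circ_n|^2>D^{-1}\|\mathbf z^\circ\|_{L^\circ}^2.
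$$

*Proof.* **Step 1: a convex reformulation.** Consider triples $(G_1,G_2,\mu)$ in which $G_1,G_2$ are Hermitian positive definite tridiagonal matrices, their sum is a diagonal matrix $\operatorname{diag}(m_0,\dots,m_n)$, and $\mu_1,\dots,\mu_n>0$. These triples form a convex cone $\mathcal C$. Put $H=\hat aG_1+\check aG_2$, and let $\mathbf 1$ be the vector of ones. It suffices to find a triple with
$$
(H\mathbf 1)_j+\lambda\mu_j=0\quad(1\le j\le n),\qquad\sum_{j=0}^nm_j-Dm_n<0.\tag{14}
$$
Indeed, set $\mu_0=1$. Choose a diagonal $W$ with $|W_{jj}|^2=1/\mu_j$, whose phases make the tridiagonal matrix $K^\circ=W^*HW$ real. With $L^\circ=W^*(G_1+G_2)W$, the pair is admissible. By (14), $W^{-1}\mathbf 1$ is a nonzero multiple of $\mathbf z^\circ$. Therefore
$$
L^\circ_{nn}|z_n^\circ|^2/\|\mathbf z^\circ\|_{L^\circ}^2=m_n\Big/\sum_jm_j>1/D.
$$

**Step 2: separation.** Suppose that (14) has no solution. The left-hand sides in (14) then map $\mathcal C$ to a convex subset of $\mathbb C^n\times\mathbb R$ disjoint from $\{0\}\times(-\infty,0)$. So there are $y_1,\dots,y_n\in\mathbb C$ and $\tau\ge0$, not all zero, such that
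$$
\Phi=\tau\Big(\sum_jm_j-Dm_n\Big)+\frac2\delta\operatorname{Re}\sum_{j=1}^n\bar y_j\big[(H\mathbf 1)_j+\lambda\mu_j\big]\ge0
$$
on $\mathcal C$. By continuity, this also holds for semidefinite $G_1,G_2$ and $\mu_j\ge0$.

Put $y_0=0$ and $\xi_j=\operatorname{Re}y_j$. Taking $G_1=G_2=0$ gives $\operatorname{Re}(\bar y_j\lambda)\ge0$. It follows that
$$
\xi_j\le s|y_j|.\tag{15}
$$
This is trivial if $\alpha\ge0$ or $\xi_j\le0$. Otherwise it follows by squaring $|\alpha|\xi_j\le|\beta||\operatorname{Im}y_j|$.

Let $\tau_j=\tau$ for $j<n$, and let $\tau_n=\tau(1-D)$. Taking $\mu=0$ and a single nonzero diagonal entry in $G_1$ or $G_2$ shows that we may define $U_j,V_j\ge0$ by
$$
U_j^2=\tau_j+2\hat a\xi_j/\delta,\qquad V_j^2=\tau_j+2\check a\xi_j/\delta.
$$
Write $b_j=(G_1)_{j,j-1}=-(G_2)_{j,j-1}$. For $\mu=0$ we have
$$
\Phi=\sum_{j=0}^n\big[U_j^2(G_1)_{jj}+V_j^2(G_2)_{jj}\big]+2\operatorname{Re}\sum_{j=1}^n(\bar y_j+y_{j-1})b_j.
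$$
Take $G_1,G_2$ supported on the indices $j-1,j$, with $|b_j|=1$ and with diagonals $(r,1/r)$ and $(r',1/r')$. Taking the infimum over $r,r'>0$ and the phase of $b_j$ yields
$$
|\bar y_j+y_{j-1}|\le U_jU_{j-1}+V_jV_{j-1}.
$$
Square this inequality and subtract $4\xi_j\xi_{j-1}=(U_j^2-V_j^2)(U_{j-1}^2-V_{j-1}^2)$ from both sides. The result is
$$
|y_j-y_{j-1}|\le U_jV_{j-1}+V_jU_{j-1}.\tag{16}
$$
If $\tau=0$, then $y_{j-1}=0$ implies $U_{j-1}=V_{j-1}=0$, and hence $y_j=0$. All multipliers would vanish. We may therefore normalize $\tau=1$.

**Step 3: growth of the multipliers.** By (15),
$$
U_j^2\le\tau_j+d_+|y_j|,\qquad V_j^2\le\tau_j+d_-|y_j|.\tag{17}
$$
Put $Y_j=\sum_{i<j}g_i$. Lemma 1(i) gives $u_j^2=1+d_+Y_j$ and $v_j^2=1+d_-Y_j$.

We claim that $|y_j|\le Y_j$ for $j\le k$. This holds for $j=0$. If it holds for $j-1$, then (16) and (17) show that $|y_j|\le\psi(|y_j|)$, where
$$
\psi(r)=Y_{j-1}+v_{j-1}\sqrt{1+d_+r}+u_{j-1}\sqrt{1+d_-r}.
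$$
The function $\psi(r)/r$ is strictly decreasing, and $\psi(Y_j)=Y_j$ by Lemma 1(i). The claim follows.

**Step 4: the last index.** Write $u=u_k$ and $v=v_k$. By (17), we may define $P\ge U_n$ and $Q\ge V_n$ by
$$
P^2=1-D+d_+|y_n|,\qquad Q^2=1-D+d_-|y_n|.
$$
By (16) and Step 3, $|y_n|\le Y_k+vP+uQ$. For $0<t<1$, put $d=td_++(1-t)d_-$. Then
$$
\begin{aligned}
D&=1+d|y_n|-tP^2-(1-t)Q^2\\
&\le1+dY_k+(dvP-tP^2)+(duQ-(1-t)Q^2)\\
&\le\big[tu^2+(1-t)v^2\big]\Big[1+\frac{d^2}{4t(1-t)}\Big].
\end{aligned}
$$
The last line maximizes over $P,Q$ and uses $1+dY_k=tu^2+(1-t)v^2$. Let $r_1,r_2$ be as in (8). Since $\zeta_k\in\mathbb H$,
$$
(1-t)r_1^2+tr_2^2=t(1-t)+\frac{|t\hat a+(1-t)\check a+\zeta_k|^2}{\delta^2}\ge t(1-t)+\frac{d^2}4.
$$
Consequently,
$$
D\le\big[tu^2+(1-t)v^2\big]\Big[\frac{r_1^2}t+\frac{r_2^2}{1-t}\Big].
$$
For $t/(1-t)=vr_1/(ur_2)$, the right-hand side equals $(ur_1+vr_2)^2=\varepsilon_k^{-2}$. This contradicts the choice of $D$. ∎

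**Theorem 2.** *Fix $0<\check a<\hat a$, $\lambda\notin(-\infty,0]$ and $k\ge0$. Consider deterministic algorithms that know $\check a,\hat a,\lambda,L,\mathbf f$, access $K$ through at most $k$ adaptively chosen products, and return a vector $\tilde{\mathbf z}$. Then*
$$
\min_{\text{algorithms}}\ \sup_{(K,L),\ \mathbf f\ne0}\frac{\|\tilde{\mathbf z}-\mathbf z\|_L}{\|\mathbf z\|_L}=\varepsilon_k,
$$
*where the supremum is over admissible pairs of all sizes. Algorithm 1 attains the minimum.*

*Proof.* Theorem 1 is the upper bound. For the lower bound, fix an algorithm and $D>\varepsilon_k^{-2}$, and take the pair in Lemma 3. Let $L=L^\circ\otimes I_{2k+3}$. For $0\le j\le n$, we shall choose a real unit vector $\mathbf q_j$ supported in the $j$th block. With $R=[\mathbf q_0,\dots,\mathbf q_n]$, set
$$
K=\check aL+R(K^\circ-\check aL^\circ)R^T,\qquad\mathbf f=\mathbf q_0.
$$
Then $LR=RL^\circ$ and $KR=RK^\circ$, while $K=\check aL$ on the orthogonal complement of the range of $R$. So the pair is admissible, and $\mathbf z=R\mathbf z^\circ$.

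Choose $\mathbf q_0$ arbitrarily. Denote the queries by $\mathbf b_1,\dots,\mathbf b_k$ and the output by $\mathbf b_{k+1}$. When $\mathbf b_i$ is produced, choose $\mathbf q_i$ orthogonal to the real and imaginary parts of $\mathbf b_1,\dots,\mathbf b_i$. This is possible because $2i<2k+3$.

Every $\mathbf q_j$ with $j\ge i$ will be orthogonal to $\mathbf b_i$. As $K^\circ$ is tridiagonal, $K\mathbf b_i$ is therefore determined by $\mathbf q_0,\dots,\mathbf q_i$. Each query can thus be answered consistently with the final matrix $K$.

The output is orthogonal to $\mathbf q_n$, an eigenvector of $L$. Hence
$$
\|\tilde{\mathbf z}-\mathbf z\|_L^2\ge L^\circ_{nn}|z_n^\circ|^2>D^{-1}\|\mathbf z\|_L^2.
$$
Now let $D$ decrease to $\varepsilon_k^{-2}$. ∎

### 2.3 A lower bound for five-point matrices

The pairs in Theorem 2 need not come from a differential operator. We now take the five-point Dirichlet discretization on the unit square, with mesh width $h$ and with the coefficient
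$$
a(x_1,x_2)=\frac{\hat a+\check a}2-\frac\delta2\cos\pi x_1
$$
sampled at the edge midpoints. Let $\phi_j$ be the grid function $\sin(j\pi x_1)\sin(\pi x_2)$. Then
$$
L\phi_j=\Lambda_j\phi_j,\qquad\Lambda_j=\sigma_j^2+\sigma_1^2,\qquad\sigma_j=\frac2h\sin\frac{j\pi h}2.
$$

A *sine transform method* builds its output from $\mathbf f$ using linear combinations, complex conjugation, products by $K$, and products by matrices diagonalized by the sine transform. All choices may be adaptive. Examples are Algorithm 1, the solver of [1], and flexible GMRES with sine transform preconditioners, all with zero initial guess.

**Theorem 3.** *Fix $0<\check a<\hat a$, $\lambda\notin(-\infty,0]$ and $k\ge0$. Let $J$ be a sufficiently large integer and $h\le1/(2J)$. Put $\lambda_J=\lambda$ if $\alpha\ge0$ and $\lambda_J=\zeta_0\Lambda_J$ if $\alpha<0$, so that $\arg\lambda_J=\arg\lambda$. For the system $(K+\lambda_JI)\mathbf z=\phi_J$, every sine transform method with at most $k$ products by $K$ satisfies*
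$$
\|\tilde{\mathbf z}-\mathbf z\|_L>\rho^{k+1}\|\mathbf z\|_L>\tfrac12\varepsilon_k\|\mathbf z\|_L.
$$

*Proof.* The product formulas for sines and cosines give
$$
K\phi_j=\frac{\hat a+\check a}2\Lambda_j\phi_j-\frac\delta4\sum_\pm(\sigma_j\sigma_{j\pm1}+\sigma_1^2)\phi_{j\pm1},
$$
where $\phi_0=\phi_{1/h}=0$. Hence $\tilde{\mathbf z}\in\operatorname{span}\{\phi_j:|j-J|\le k\}$.

Let $J\to\infty$, with arbitrary mesh widths $h\le1/(2J)$. Restrict $L^{-1/2}(K+\lambda_JI)L^{-1/2}$ to the span of the $\phi_j$. Identify the normalized $\phi_{J+i}$ with $\mathbf e_i\in\ell^2(\mathbb Z)$, and extend the operator by $\check aI$ on the remaining coordinates. Call the result $S_J$. The Hermitian part of $\bar\nu S_J$ is at least $s\check aI$, so $\|S_J^{-1}\|\le1/(s\check a)$.

Since $\sigma_j$ increases and $\sigma_j/j$ decreases, $\sigma_{J+i}/\sigma_J\to1$ for each fixed $i$. Also $\Lambda_J\ge4J^2$, so $\lambda_J/\Lambda_J\to\zeta_0$ in both cases. On finitely supported sequences, $S_J$ therefore converges to the bounded invertible operator $S$ given by
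$$
S\mathbf e_i=\Big(\frac{\hat a+\check a}2+\zeta_0\Big)\mathbf e_i-\frac\delta4(\mathbf e_{i-1}+\mathbf e_{i+1}).
$$
For finitely supported $\mathbf x$ we have $S_J^{-1}S\mathbf x-\mathbf x=S_J^{-1}(S-S_J)\mathbf x\to0$. The vectors $S\mathbf x$ are dense, so $S_J^{-1}\mathbf e_0\to S^{-1}\mathbf e_0$.

This limit is a nonzero multiple of $(q^{|i|})_{i\in\mathbb Z}$, where $|q|<1$ and $q+q^{-1}=2(\hat a+\check a+2\zeta_0)/\delta$. By Lemma 1(iii),
$$
|q|+|q|^{-1}=\tfrac12\big(|q+q^{-1}-2|+|q+q^{-1}+2|\big)=2F_0(\zeta_0)/\delta=2\cosh\ell.
$$
Thus $|q|=\rho$. The fraction of $\|\mathbf z\|_L^2$ carried by the modes with $|j-J|>k$ tends to
$$
\frac{\sum_{|i|>k}\rho^{2|i|}}{\sum_i\rho^{2|i|}}=\frac{2\rho^{2k+2}}{1+\rho^2}>\rho^{2k+2}.
$$
This proves the first inequality. The second follows from Lemma 1(iii). ∎

Applying Theorems 1 and 3 to Algorithm 1 gives $\varepsilon_k>\rho^{k+1}$, which completes the proof of (5).

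### 2.4 Comparison with absolute-value preconditioned MINRES

Freund [14] pointed out that the spectral symmetry of real equivalent forms slows Krylov methods down. That mechanism shows that the gap between [1] and (4) is not caused by a loose estimate. Let $T_j$ denote the Chebyshev polynomial of degree $j$.

**Proposition 1.** *Let $\lambda\notin(-\infty,0]$, $m\ge2$ and $j=\lfloor m/2\rfloor$. Consider $m$ steps of MINRES with preconditioner $\mathcal P$ and zero initial guess. Its worst-case relative $L$-norm error over admissible pairs and right-hand sides is at least*
$$
T_j\Big(\frac{\kappa^2+1}{\kappa^2-1}\Big)^{-1}\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^j.
$$

*Proof.* Choose $t_0,\dots,t_j>0$ whose squares are the extreme points of the degree $j$ Chebyshev polynomial for $[\check a^2,\hat a^2]$. Let $l_i$ be the Lagrange basis for the nodes $t_i^2$. Put $S=\operatorname{diag}(t_i)$ and $x_i=|l_i(0)|^{1/2}$. Interpolation of the Chebyshev polynomial gives $\|\mathbf x\|_2^2=T_j\big(\frac{\kappa^2+1}{\kappa^2-1}\big)$. If $\deg p\le j$ and $p(0)=1$, then
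$$
1\le\sum_i|l_i(0)|\,|p(t_i^2)|\le\|\mathbf x\|_2\,\|p(S^2)\mathbf x\|_2.\tag{18}
$$

Take $L=cI$, $K=cS$ and $\mathbf f=cS\mathbf x$, and let $c\to\infty$. Then $\mathbf z\to\mathbf x$. The preconditioned matrix and right-hand side tend to
$$
\gamma^{-1}\begin{bmatrix}0&S\\S&0\end{bmatrix},\qquad\gamma^{-1}\begin{bmatrix}0\\S\mathbf x\end{bmatrix}.
$$
The first $2j+1$ limiting Krylov vectors are linearly independent, so the $m$-dimensional Krylov spaces converge. In the limiting space, the first block lies in $\operatorname{span}\{S^2\mathbf x,\dots,S^{2j}\mathbf x\}$. The real part of the error therefore has the form $p(S^2)\mathbf x$, and (18) applies. ∎

For a fixed tolerance, MINRES thus needs at least order $\kappa$ steps in the worst case. Algorithm 1 reaches the tolerance $\epsilon$ in $\lceil\ell^{-1}\ln(2/\epsilon)\rceil$ steps, and $\ell^{-1}\sim\sqrt\kappa/(2s)$ as $\kappa\to\infty$.

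### 2.5 Implementations

On a uniform rectangular grid, (9) is solved by two sine transforms and a diagonal scaling. A step costs $\mathcal O(M\log M)$ operations, like a MINRES step with $\mathcal P$. It stores a fixed number of vectors and needs no inner products.

Only the last step depends on $k$, so the recurrence can be continued after an output has been formed. For $\alpha<0$, the last step requires the scalar convex minimization in (4). For $\alpha\ge0$, all $\omega_j$ equal 1 and all $\gamma_j$ are real. In that case $\gamma_j\to\sqrt{\check a\hat a}$, the average used in [1].

## 3 Numerical examples

The figures below are evaluations of the proved bounds. No computer experiments were run.

**Example 1.** Take $a=(20+x_1^2)(20+x_2^2)$, as in [1], on the unit square. Then $\check a=400$ and $\hat a=441$, and we may take $c_0=16$. All shifts tested in [1] have $\alpha\ge-600$. With Remark 1, the effective ratio is at most $403.5/362.5$, and $\rho<0.0268$. Five products by $K$ and six fast solves therefore give a relative $L$-norm error below $10^{-9}$ on every grid. For comparison, [1] reports 14 MINRES steps under a different criterion, a relative residual of $10^{-8}$.

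**Example 2.** Take $\kappa=100$, $\arg\lambda=3\pi/4$ and tolerance $10^{-8}$. Then $\ell\approx0.14237$. By (5), Algorithm 1 needs at most 134 products, and every deterministic algorithm needs at least 129 in the worst case over admissible pairs. By Proposition 1, MINRES with $\mathcal P$ needs at least 1912 steps in the worst case over the same class.

## 4 Conclusions

For shifts outside $(-\infty,0]$, formula (4) is the exact minimax relative $L$-norm error of deterministic algorithms over all pairs satisfying (2). Although arbitrary functions of $L$ are allowed, one shifted constant-coefficient solve per step attains it. Shifts in the right half-plane cost nothing. For large $\kappa$, shifts in the left half-plane multiply the number of steps per digit by about $|\lambda|/|\beta|$.

For five-point matrices, we have proved optimality only among sine transform methods and up to a factor 2. The exact constant for that class remains open, as does the minimax error for $\alpha<0$ when a bound $L\succeq c_0I$ is prescribed.
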